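\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Fixed-time input-to-state stabilization of parabolic equations with Dirichlet
boundary disturbances: linear gains under a first-order boundary controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies possibly unstable linear $1$-D parabolic equations with known bounded
measurable coefficients, subject to in-domain disturbances, Dirichlet boundary disturbances,
and noise in the measurement of the full state. For each prescribed $T\in(0,1]$, a continuous
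time-invariant boundary controller with one scalar internal state is designed to ensure
fixed-time input-to-state stability (ISS) in the $L^2$-norm with linear gains. For every
solution and every $t\geq T$, the state and the control are bounded by $e^{C/T}$ times the
size of the perturbations on $[t-T,t]$, regardless of the initial data and of earlier
perturbations. No controller can improve the order $1/T$ of the exponent. If the diffusion
coefficient is in $H^2$, no memoryless feedback, even a time-varying or discontinuous one,
satisfies such an estimate. The design also applies to the heat equation with a bounded
potential on a smooth bounded connected domain of any dimension, controlled from a nonempty
open part of the boundary.
\end{abstract}

\section{Introduction}

Parabolic partial differential equations (PDEs) with destabilizing terms can be brought to
rest in finite time by boundary feedback. Coron and Nguyen \cite{CN} proved this in one
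dimension by concatenating backstepping controllers with decay rate $\lambda$ and cost
$e^{C\sqrt\lambda}$. For other time-varying designs based on quantitative rapid
stabilization, with boundary or interior actuation, see, e.g.,
\cite{Espitia,Gagnon,Xiang,XXZ1,XXZ2}; for state-dependent switching, see \cite{PCR}.

The robustness of such controllers is naturally measured by input-to-state stability (ISS);
see \cite{KK} for ISS with respect to (w.r.t.) boundary disturbances. Han, Efimov, Polyakov,
and Wu \cite{Han} showed that a switching boundary controller makes the heat equation ISS
w.r.t.\ in-domain disturbances, and finite-time stable when they are absent. Finite-time ISS
was established in \cite{SZZ} for parabolic PDEs with sublinear in-domain damping, and robust
fixed-time stabilization by distributed actuation was studied in \cite{LRC}.

The closest work is that of Zheng and Zhu \cite{ZZ}, who allow destabilizing terms and
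Dirichlet boundary disturbances. Their Theorems~1 and~2 give, on a bounded interval $(0,T_0)$,
an ISS estimate with linear gains, together with convergence to zero as $t\to T_0^-$ in the
disturbance-free case. Their controller acts separately on the disturbance-free part of the
solution, and hence needs a copy of the PDE initialized at the true initial datum. Its kernels
become unbounded as $t\to T_0^-$, while the response to a disturbance is only damped
exponentially. Fixed-time input-to-state stabilization with Dirichlet boundary disturbances is
left open in the conclusion of \cite{ZZ}.

In this paper, we solve that problem, assuming that the coefficients are known and that the
full state is measured up to a bounded error. The contributions are the following.
\begin{enumerate}[(i)]
\item For bounded measurable coefficients, we design a continuous time-invariant controller
with one scalar state that ensures fixed-time ISS on the whole half-line $t\ge0$
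(Theorem~\ref{thm1}). The gains are linear, for the control as well as for the state. They
cover measurement noise and Dirichlet disturbances in $L^p$, $p>4$. Both the initial datum and
each perturbation disappear from the estimate after the prescribed time $T$.
\item The same holds for the heat equation with a bounded potential on smooth bounded connected
domains, with control on any nonempty open part of the boundary (Theorem~\ref{thm2}).
\item In one dimension, the gain $e^{C/T}$ is optimal as $T\to0$, up to the value of $C$. If
the diffusion coefficient is in $H^2$, as in \cite{ZZ}, the internal state cannot be removed
(Theorem~\ref{thm3}).
\end{enumerate}
The controller is not Lipschitz at the origin. We prove that solutions exist and that all of
them obey the estimate, but we claim global uniqueness only in the unperturbed case.

The internal state $r$ tracks an upper bound of the solution in a weak norm, and the feedback
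gain is scheduled on the \emph{ratio} of the measured state to $r$. A high gain is thus used
only when the state is so small compared with $r$ that the resulting peak stays below $r$.
When $r$ approaches the unknown size of the perturbations, the guaranteed decay rate drops
gradually, and this last stage also takes a bounded time.

Several ingredients are borrowed. Scheduling through an implicit Lyapunov function goes back
to Korobov \cite{Korobov}; see also \cite{PEP}. The variable $r$ resembles the zoom variable
of quantized control \cite{BL,LN}, and a finite-dimensional fixed-time feedback tuned by the
initial state appears in \cite{PK}. The linear feedbacks combine Gramians, as in
\cite{Komornik}, with a frequency decomposition, as in \cite{Xiang}. The technique of
splitting is taken from \cite{ZZ}, but here it is used only in the analysis.

Section~\ref{sec2} formulates the problem and collects preliminaries. Section~\ref{sec3}
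presents the controller and the main results, which are proved in Sections~\ref{sec4}
and~\ref{sec5}. Section~\ref{sec6} concludes the paper.

\paragraph*{Notation.}
Let $H:=L^2(0,1)$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$; the latter
symbol also denotes operator norms. We write $u[t]:=u(\cdot,t)$, $s_+:=\max\{s,0\}$, and
$\R_{\ge0}:=[0,\infty)$. Self-adjoint operators are ordered as quadratic forms. Unless stated
otherwise, $C$ denotes a positive constant that depends only on the plant and may change from
line to line, and $C_p$ may also depend on $p$.

\section{Problem setting and preliminaries}\label{sec2}

\subsection{Problem setting}

We consider the system
\begin{subequations}\label{plant}
\begin{align}
u_t(x,t)&=(a(x)u_x(x,t))_x+c(x)u(x,t)+f(x,t),\quad x\in(0,1),\ t>0,\\
u(0,t)&=d_0(t),\qquad u(1,t)=U(t)+d_1(t),\quad t>0,\\
u(x,0)&=u_0(x),\quad x\in(0,1),
\end{align}
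\end{subequations}
where $a,c\in L^\infty(0,1)$ and $1/\Lambda\le a\le\Lambda$ for some $\Lambda\ge1$. The
controller has access to $u[t]+\eta[t]$, where $\eta$ is the measurement noise. For some
$p\in(4,\infty]$, we assume that
\[
u_0\in H,\qquad f\in L^1_{\rm loc}(\R_{\ge0};H),\qquad d_0,d_1\in L^p_{\rm loc}(\R_{\ge0}),
\]
and that $\eta:\R_{\ge0}\to H$ is measurable and locally bounded. We call $f,d_0,d_1,\eta$ the
perturbations, and set
\[
\mathcal D(t_0,t):=\|f\|_{L^1(t_0,t;H)}+\|d_0\|_{L^p(t_0,t)}+\|d_1\|_{L^p(t_0,t)}
+\sup_{t_0\le\tau\le t}\|\eta[\tau]\|.
\]
Given $T>0$, we look for a controller and a constant $\gamma$ such that, for all data,
\begin{equation}\label{goal}
\|u[t]\|+|U(t)|\le\gamma\Big(\big(1-\tfrac tT\big)_+\|u_0\|+\mathcal D\big((t-T)_+,t\big)\Big),
\quad\forall t\ge0.
\end{equation}
This is a finite-time ISS estimate as in \cite[Definition~4]{SZZ}, with a settling time
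independent of $u_0$, and with linear gains, a bound on the control, and a sliding window in
addition. If \eqref{goal} holds for some $T$, it holds for all larger ones. It therefore
suffices to consider $T\le1$.

\subsection{Preliminaries}

Let $\sigma:=1+\|c\|_{L^\infty(0,1)}$ and define
\[
Lh:=-(ah')'+(\sigma-c)h,\qquad D(L):=\{h\in H_0^1(0,1):ah'\in H^1(0,1)\},\qquad A:=\sigma I-L.
\]
The operator $L\ge I$ is self-adjoint with compact inverse. Its eigenvalues
$\mu_1<\mu_2<\cdots$ are simple, and the min-max principle gives a constant $C_1$ such that
\begin{equation}\label{weyl}
j^2/\Lambda\le\mu_j\le C_1j^2.
\end{equation}
For $i\in\{0,1\}$, let $b^i$ be the solution of $-(ab')'+(\sigma-c)b=0$ that equals $1$ at
$x=i$ and $0$ at the other endpoint. It is Lipschitz, and $0\le b^i\le1$ by the maximum
principle. Define $B:\R\to H$ by $BU:=Ub^1$, so that $\|B\|\le1$. For locally bounded
measurable $U$, the solution of \eqref{plant} is understood in the usual mild sense:
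\begin{equation}\label{mild}
u[t]=e^{tA}u_0+\int_0^te^{(t-\tau)A}f[\tau]\dd\tau
+\int_0^tLe^{(t-\tau)A}\big(BU(\tau)+b^0d_0(\tau)+b^1d_1(\tau)\big)\dd\tau.
\end{equation}

\begin{lemma}\label{lem1}
For $t\in(0,1]$ and $i\in\{0,1\}$, we have $\|Le^{tA}b^i\|\le Ct^{-3/4}$. Consequently,
\eqref{mild} defines a function $u\in C(\R_{\ge0};H)$, and
\begin{equation}\label{open}
\|u[t]\|\le\|e^{tA}u_0\|+C\|U\|_{L^\infty(0,t)}+C_p\mathcal D(0,t),\quad\forall t\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta(x):=\min\{1,x/\sqrt t,(1-x)/\sqrt t\}$. Then $\zeta b^i\in H_0^1(0,1)=D(L^{1/2})$,
$\|L^{1/2}(\zeta b^i)\|\le Ct^{-1/4}$, and $\|(1-\zeta)b^i\|\le Ct^{1/4}$. The first claim
follows from $\|L^{1/2}e^{tA}\|\le Ct^{-1/2}$ and $\|Le^{tA}\|\le Ct^{-1}$. The rest follows
from H\"older's inequality and the continuity of translations in $L^{p'}$, since the conjugate
exponent satisfies $p'<4/3$.
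\end{proof}

For $\lambda\ge1$, let $\Pi_\lambda$ be the orthogonal projection onto the span $E_\lambda$ of
the eigenfunctions with $\mu_j\le\lambda$. Define the Gramian
\[
G_\lambda:=\int_0^\infty e^{-t(2\lambda-L)}\Pi_\lambda BB^*e^{-t(2\lambda-L)}\Pi_\lambda\dd t,
\]
where the exponentials act on $E_\lambda$. Since $2\lambda-L\ge\lambda$ on $E_\lambda$, we have
\begin{equation}\label{lyap}
\|G_\lambda\|\le\frac1{2\lambda},\qquad
2\ip{(2\lambda-L)\varphi}{G_\lambda\varphi}=|B^*\Pi_\lambda\varphi|^2,
\quad\forall\varphi\in D(L).
\end{equation}
The next lemma is a quantitative form of null controllability, a property known for measurable
coefficients \cite{AE}. We give a direct proof in the spirit of the moment method \cite{FR}.

\begin{lemma}\label{lem2}
We have $G_\lambda\ge e^{-C\sqrt\lambda}\,\Pi_\lambda$ for all $\lambda\ge1$.
\end{lemma}

\begin{proof}
For $\mu\in\mathbb C$, let $\phi(\cdot,\mu)$ solve $-(a\phi')'+(\sigma-c)\phi=\mu\phi$ with
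$\phi(0)=0$ and $(a\phi')(0)=1$. The function $\chi(\mu):=\phi(1,\mu)$ is entire, its zeros
are the $\mu_j$, and $\chi(0)>0$. Gronwall's inequality, applied to
$(\sqrt{1+|\mu|}\,\phi,a\phi')$, gives $|\chi(\mu)|\le e^{C\sqrt{1+|\mu|}}$.

Set $\phi_j:=\phi(\cdot,\mu_j)$, $e_j:=\phi_j/\|\phi_j\|$, and $b^i_j:=\ip{b^i}{e_j}$.
Green's formula gives
\[
\mu_j\ip{b^0}{\phi_j}=1,\qquad \mu_j\ip{b^1}{\phi_j}=-(a\phi_j')(1),\qquad
(\mu_j-\mu)\int_0^1\phi(x,\mu)\phi_j(x)\dd x=-(a\phi_j')(1)\chi(\mu).
\]
Letting $\mu\to\mu_j$ in the last identity, and using $\|b^0\|\le1$ in the first, we obtain
\begin{equation}\label{green}
b_j^0>0,\qquad -\mu_jb_j^1\chi'(\mu_j)=\|\phi_j\|\ge1/\mu_j.
\end{equation}
Thus the zeros of $\chi$ are simple, and the numbers $b_j^1$ are nonzero and alternate in
sign. By Hadamard's theorem, $\chi(\mu)=\chi(0)\prod_i(1-\mu/\mu_i)$.

Let $N:=\dim E_\lambda$; we may assume that $N\ge1$. Since $0<1-\mu_j/\mu_i<1$ for
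$j\le N<i$, we infer from \eqref{green} that
\begin{equation}\label{product}
|b_j^1|\prod_{i\le N,\,i\ne j}\frac{|\mu_i-\mu_j|}{\mu_i}
\ge\frac{\mu_j|b_j^1\chi'(\mu_j)|}{\chi(0)}\ge\frac1{\chi(0)\lambda},\quad\forall j\le N.
\end{equation}
In the basis $e_1,\dots,e_N$, the matrix of $G_\lambda$ is
$\big(b_i^1b_j^1/(4\lambda-\mu_i-\mu_j)\big)_{i,j}$. By Cauchy's determinant formula, it is
invertible, and the $j$-th diagonal entry of its inverse is
\[
\frac{4\lambda-2\mu_j}{(b_j^1)^2}\prod_{i\le N,\,i\ne j}
\Big(\frac{4\lambda-\mu_i-\mu_j}{\mu_i-\mu_j}\Big)^2
\le4\chi(0)^2\lambda^3\prod_{i\le N}\Big(\frac{4\lambda}{\mu_i}\Big)^2,
\]
where we used \eqref{product}. By \eqref{weyl}, $N\le\sqrt{\Lambda\lambda}$ and
$\prod_{i\le N}(4\lambda/\mu_i)\le(4\Lambda\lambda)^N/(N!)^2\le e^{4\sqrt{\Lambda\lambda}}$.
Hence the trace of the inverse, which bounds its norm, is at most $e^{C\sqrt\lambda}$.
\end{proof}

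\begin{remark}
For constant $a$ and $c$, the matrix of $G_\lambda$ is explicit, since
$\mu_j=a\pi^2j^2+\sigma-c$ and $b_j^1=(-1)^{j+1}\sqrt2\,a\pi j/\mu_j$.
\end{remark}

\section{Control design}\label{sec3}

We first construct a slowly varying family of linear feedbacks. We then define the controller
that selects among them and state the main results.

\subsection{A lemma on a family of linear feedbacks}

\begin{lemma}\label{lem3}
There exist $\nu\in(0,1)$, $s_0\ge1$, and a family $S(s)$, $s\ge s_0$, of bounded self-adjoint
operators on $H$, of class $C^1$ in the operator norm, such that
$S(s)^{-1}D(L)\subset D(L)$ and
\begin{gather}
e^{-s}I\le S(s)\le I,\qquad -S(s)\le S'(s)\le S(s),\label{S1}\\
\ip{A\varphi}{S(s)\varphi}\le|B^*\varphi|^2-4\nu s^2\ip{S(s)\varphi}{\varphi},
\quad\forall\varphi\in D(L).\label{S2}
\end{gather}
\end{lemma}

\begin{proof}
For an integer $n\ge1$, put $\lambda:=2n^2$ and $S_n:=G_\lambda+I-\Pi_\lambda$. By
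\eqref{lyap} and Lemma~\ref{lem2}, there is $M\ge1$ such that $e^{-Mn/4}I\le S_n\le I$ for all
$n$. Let $\varphi\in D(L)$ and $\psi:=(I-\Pi_\lambda)\varphi$. From \eqref{lyap} and
$\frac12|B^*\Pi_\lambda\varphi|^2\le|B^*\varphi|^2+\|\psi\|^2$, we get
\begin{equation}\label{Sn}
-\ip{L\varphi}{S_n\varphi}
\le|B^*\varphi|^2-2\lambda\ip{G_\lambda\varphi}{\varphi}-(\lambda-1)\|\psi\|^2
\le|B^*\varphi|^2-n^2\ip{S_n\varphi}{\varphi}.
\end{equation}
Define
\[
S(s):=\frac18\sum_{n\ge1}\frac{S_n}{\cosh(s-Mn)}.
\]
Since $e^{-|x|}\le1/\cosh x\le2e^{-|x|}$, the scalar weights have sum at most $1$, and so
$S\le I$. Since $|(1/\cosh)'|\le1/\cosh$, the series can be differentiated termwise, and
$-S\le S'\le S$.

Write $S=S^-+S^+$, where $S^-$ collects the terms with $Mn<s/2$. Then $S^-\le e^{-s/2}I$,
while the term $n=\lceil s/M\rceil$ gives $S^+\ge\frac18e^{-5M/4}e^{-s/4}I$. Choose
$s_0\ge4M\sqrt\sigma$ so large that $S^+\ge e^{-s/2}I$ for $s\ge s_0$. Then \eqref{S1} holds
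and $S^+\ge S/2$. Summing \eqref{Sn} with the above weights yields
\[
\ip{A\varphi}{S\varphi}\le|B^*\varphi|^2+\Big(\sigma-\frac{s^2}{8M^2}\Big)\ip{S\varphi}{\varphi},
\]
which implies \eqref{S2} with $\nu:=1/(64M^2)$.

Finally, $S_n$ preserves $D(L)$, and its commutator with $L$ has norm at most
$2\lambda\|G_\lambda\|\le1$. As $L$ is closed, the same is true of $S$. The commutator of $L$
with $(I-S)^k$ then has norm at most $k(1-e^{-s})^{k-1}$. Hence, for $z\in D(L)$, the series
$S^{-1}z=\sum_{k\ge0}(I-S)^kz$ converges in $D(L)$.
\end{proof}

For $s\ge s_0$, define a norm on $H$ and a feedback by
\[
|z|_s:=e^s\ip{S(s)^{-1}z}{z}^{1/2},\qquad K(s):=-B^*S(s)^{-1}.
\]
By \eqref{S1}, we have $I\le S^{-1}\le e^sI$ and $-S^{-1}\le(S^{-1})'\le S^{-1}$. Therefore,
\begin{equation}\label{norms}
e^s\|z\|\le|z|_s\le e^{3s/2}\|z\|,\qquad
\frac12\le\partial_s\ln|z|_s\le\frac32\ \ (z\ne0),\qquad
\|K(s)\|,\ \|K'(s)\|\le e^s.
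\end{equation}
For $z\in D(L)\setminus\{0\}$, the derivative of $|z|_s$ along $\dot z=Az+BU$, with $s$
frozen, is
\[
\mathcal R(s,z,U):=\frac{e^{2s}\ip{S(s)^{-1}z}{Az+BU}}{|z|_s}.
\]
Taking $\varphi=S(s)^{-1}z$ in \eqref{S2} and using the Cauchy--Schwarz inequality for
$|\cdot|_s$, we obtain
\begin{equation}\label{decay}
\mathcal R(s,z,U)\le-4\nu s^2|z|_s+e^{3s/2}|U-K(s)z|.
\end{equation}

\subsection{The controller and the main result}

Fix $T\in(0,1]$ and set
\begin{equation}\label{kappa}
\kappa:=\max\Big\{s_0,\frac{108}{\nu T}\Big\}.
\end{equation}
For $m\ge\kappa$ and $\xi\in H$, let
\[
\Theta_m(\xi):=\max\big(\{\kappa\}\cup\{s\in[\kappa,m]:|\xi|_s\le1\}\big).
\]
For $y\in H$ and $r\ge0$, define
\[
\theta(y,r):=\begin{cases}\Theta_{\kappa+|\ln r|}(y/r),&r>0,\\ \kappa,&r=0,\end{cases}
\qquad
\begin{aligned}
\mathcal U(y,r)&:=K(\theta(y,r))\,y,\\
g(y,r)&:=-\nu\,\theta(y,r)^2r+\tfrac\nu4\kappa^2|y|_\kappa.
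\end{aligned}
\]
The controller is
\begin{equation}\label{law}
y(t):=L^{-1}\big(u[t]+\eta[t]\big),\qquad U(t):=\mathcal U(y(t),r(t)),\qquad
\dot r(t)=g(y(t),r(t)),\quad r(0)=r_0\ge0.
\end{equation}
It depends only on $a$, $c$, and $T$. A solution of the closed-loop system is a pair $(u,r)$,
with $u$ continuous in $H$ and $r\ge0$ locally Lipschitz, that satisfies \eqref{mild} and
\eqref{law}, the differential equation holding almost everywhere (a.e.).

The following theorem is the main result of this paper. It is proved in Section~\ref{sec4}.

\begin{theorem}\label{thm1}
Let $a,c\in L^\infty(0,1)$ with $1/\Lambda\le a\le\Lambda$, and let $T\in(0,1]$ and
$p\in(4,\infty]$. Then system~\eqref{plant} under the control law \eqref{law} has the
following properties.
\begin{enumerate}[(i)]
\item The maps $\mathcal U$ and $g$ are continuous on $H\times\R_{\ge0}$ and locally Lipschitz
away from $(0,0)$. For all data as in Section~\ref{sec2} and all $r_0\ge0$, a solution exists,
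and every solution extends to $\R_{\ge0}$. Two solutions with the same data can separate only
at a time when $r=0$. Without perturbations, the solution is unique.
\item Every solution satisfies, for all $t\ge0$,
\begin{equation}\label{main}
\|u[t]\|+|U(t)|+r(t)\le C_pe^{C/T}
\Big(\big(1-\tfrac tT\big)_+\big(\|u_0\|+r_0\big)+\mathcal D\big((t-T)_+,t\big)\Big),
\end{equation}
where $C$ depends only on $a,c$, and $C_p$ only on $a,c,p$. In particular, \eqref{goal} holds
with $\gamma=C_pe^{C/T}$ when $r_0=0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $r_0=0$, $\eta\equiv0$, $p=\infty$, and $T=\min\{1,T_0\}$. Since
$(1-t/T)_+\le e^{-t}$, estimate \eqref{main} gives both stability properties in
\cite[Theorems~1 and~2]{ZZ}, now for all $t\ge0$ and without the assumptions $a\in H^2(0,1)$
and $c\in H^1(0,1)$. It also shows that, if the perturbations vanish from some unknown time
$t_1$ on, then $u$, $U$, and $r$ vanish from time $t_1+T$ on.
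\end{remark}

\subsection{Control design in higher dimensions}

Let $\Omega\subset\R^n$ be a bounded connected open set with $C^\infty$ boundary, let
$\Gamma\subset\partial\Omega$ be nonempty and relatively open, and let
$c\in L^\infty(\Omega)$. Consider
\begin{equation}\label{plantn}
u_t=\Delta u+cu+f\ \text{ in }\Omega,\qquad
u=\mathbf 1_\Gamma U+d\ \text{ on }\partial\Omega,\qquad u[0]=u_0,
\end{equation}
with $U(t)\in L^2(\Gamma)$ and $d\in L^p_{\rm loc}(\R_{\ge0};L^2(\partial\Omega))$. Here we
take $H:=L^2(\Omega)$, $\sigma:=1+\|c\|_{L^\infty(\Omega)}$, and $L:=-\Delta+\sigma-c$ with
Dirichlet conditions. Let $\mathsf Dh$ be the solution of $(-\Delta+\sigma-c)b=0$ with
boundary value $h$, and let $BU:=\mathsf D(\mathbf 1_\Gamma U)$. We denote by $|\cdot|$ a
fixed multiple of the norm of $L^2(\Gamma)$ for which $\|B\|\le1$. The term $b^0d_0+b^1d_1$ in
\eqref{mild} is replaced by $\mathsf Dd$, and the two boundary terms in $\mathcal D(t_0,t)$ by
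$\|d\|_{L^p(t_0,t;L^2(\partial\Omega))}$.

\begin{theorem}\label{thm2}
Let $T\in(0,1]$ and $p\in(4,\infty]$. With these replacements, the control law \eqref{law} is
well defined, and the conclusions of Theorem~\ref{thm1} hold for system~\eqref{plantn}, with
constants depending on $\Omega,\Gamma,c$ instead of $a,c$.
\end{theorem}

\subsection{Optimality of the design}

The next theorem concerns the $1$-D system~\eqref{plant}. It is proved in Section~\ref{sec5}.

\begin{theorem}\label{thm3}
Let $a$ and $c$ be as in Theorem~\ref{thm1}, and let $p\in(4,\infty]$.
\begin{enumerate}[(i)]
\item There exist $T_*,C_*>0$ with the following property. Let $0<T\le T_*$, $u_0=0$,
$f\equiv0$, $d_1\equiv0$, and $d_0=\mathbf 1_{(0,T)}$. Then every $U\in L^\infty(0,2T)$ for
which $u[2T]=0$ yields
\[
\max_{0\le t\le2T}\|u[t]\|\ge e^{C_*/T}.
\]
In particular, any controller that ensures \eqref{goal} with $T\le T_*$ has
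$\gamma\ge e^{C_*/T}$.
\item Assume in addition that $a\in H^2(0,1)$, and let $T,\gamma>0$. There is no map
$F:\R_{\ge0}\times H\to\R$ such that, for all data, system~\eqref{plant} with
$U(t)=F(t,u[t]+\eta[t])$ has a solution satisfying \eqref{goal}.
\end{enumerate}
\end{theorem}

Thus, for $a\in H^2(0,1)$, the least order of a controller that achieves \eqref{goal} is
exactly one.

\begin{remark}
Some definitions of fixed-time ISS require the settling time to tend to zero with the initial
state. For a time-invariant closed loop with locally bounded control, this is incompatible
with a linear gain $\gamma$ from $\|d_0\|_{L^\infty}$ to the full closed-loop state. Indeed,
fix $T\le T_*$. The response to $d_0=\eps\mathbf 1_{(0,T)}$ would vanish at time $2T$ for small
$\eps$. Theorem~\ref{thm3}(i) and the linearity of the plant would then give
$\gamma\ge e^{C_*/T}$ for every $T\le T_*$.
\end{remark}

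\section{Stability assessment}\label{sec4}

We first establish the regularity of the controller and its behavior under measurement errors.
All other perturbations will then be reduced to measurement errors by splitting.

\begin{lemma}\label{lem4}
For $m,m'\ge\kappa$ and $\xi,\xi'\in H$, we have
\begin{equation}\label{lip}
|\Theta_m(\xi)-\Theta_{m'}(\xi')|\le|m-m'|+2e^{3m/2}\|\xi-\xi'\|.
\end{equation}
The maps $\mathcal U$ and $g$ are continuous, bounded on bounded sets, locally Lipschitz away
from $(0,0)$, and Lipschitz on bounded sets on which $r$ is bounded away from $0$. Moreover,
\begin{equation}\label{Ubound}
|\mathcal U(y,r)|\le\max\{r,|y|_\kappa\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $s:=\Theta_m(\xi)$ and $\delta:=e^{3m/2}\|\xi-\xi'\|$. If $s-2\delta>\kappa$, then
$|\xi|_s\le1$, and \eqref{norms} gives $|\xi'|_{s-2\delta}\le e^{-\delta}(1+\delta)\le1$. Hence
$\Theta_m(\xi')\ge s-2\delta$, which is trivial if $s-2\delta\le\kappa$. By symmetry, and since
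$\Theta_m=\min\{m,\Theta_{m'}\}$ for $m\le m'$, we obtain \eqref{lip}.

By \eqref{norms}, $|\mathcal U(y,r)|\le e^\theta\|y\|\le|y|_\theta$, and $|y|_\theta\le r$ if
$\theta>\kappa$. This proves \eqref{Ubound}. Together with
$\theta^2r\le(\kappa+|\ln r|)^2r$, it gives boundedness on bounded sets and continuity at
$(0,0)$. Near a point $(y,0)$ with $y\ne0$, we have $\theta\equiv\kappa$. The remaining claims
follow from \eqref{lip} and \eqref{norms}.
\end{proof}

\begin{lemma}\label{lem5}
Let $\eps>0$, $s\ge\kappa$, $r\ge0$, $z\in D(L)$, and $y\in H$ satisfy
\[
\|y-z\|\le\eps,\qquad\rho:=\max\{r,|z|_s\}\ge e^{4s}\eps.
\]
\begin{enumerate}[(a)]
\item If $|z|_s\le r$ and $s\le\kappa+|\ln r|$, then $g(y,r)\le-\frac\nu2s^2r$.
\item If $|z|_s=r$ and $s\le\kappa+|\ln r|$, or if $s=\kappa$ and $|z|_\kappa\ge r$, then
\[
\mathcal R\big(s,z,\mathcal U(y,r)\big)\le-3\nu s^2|z|_s,\qquad
g(y,r)\ge-2\nu s^2r+\tfrac\nu4\kappa^2|y|_\kappa.
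\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\theta:=\theta(y,r)$ and $\delta:=e^{3s/2}\eps/\rho$. Then
$0<\delta\le e^{-5s/2}\le1/10$ and $|y-z|_s\le\delta\rho$.

(a) Here $\rho=r$ and $|y|_s\le(1+\delta)r$. As in the proof of Lemma~\ref{lem4}, this gives
$\theta\ge s-2\delta\ge0.9\,s$. Also, $|y|_\kappa\le|y|_s\le1.1\,r$. Hence
$g(y,r)\le-\nu(0.81-0.275)s^2r\le-\frac\nu2s^2r$.

(b) Here $\rho=|z|_s\ge r$. By \eqref{norms},
$|y|_{s+4\delta}\ge e^{2\delta}(1-\delta)\rho>r$, so that $\theta\le s+4\delta$. In
particular, $\theta^2\le2s^2$, which gives the bound on $g$. We also have
$\theta\ge s-2\delta$, by the proof of (a) in the first case and trivially in the second. Thus
$|\theta-s|\le4\delta\le1$. Since $\|z\|\le e^{-s}\rho$, we deduce from \eqref{norms} that
\[
|K(\theta)y-K(s)z|\le e^{s+1}\big(\eps+4\delta e^{-s}\rho\big)
=e^{s+1}\big(1+4e^{s/2}\big)\eps\le14e^{3s/2}\eps.
\]
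By \eqref{decay}, $\mathcal R\le-4\nu s^2\rho+14e^{3s}\eps\le(-4\nu s^2+14e^{-s})\rho$.
Finally, $\nu s^2\ge14$ by \eqref{kappa}.
\end{proof}

The next lemma is the core of the proof. The time it provides depends neither on the initial
state nor on the size $\eps$ of the error, and the final bound is linear in $\eps$.

\begin{lemma}\label{lem6}
Let $\eps>0$. Let $z\in C([t_0,t_1];D(L))$ be Lipschitz in $H$, let
$r:[t_0,t_1]\to\R_{\ge0}$ be Lipschitz, and assume that, a.e.,
\[
\dot z=Az+B\,\mathcal U(y,r),\qquad\dot r=g(y,r),\qquad\|y-z\|\le\eps.
\]
Then $W:=\max\{r,|z|_\kappa\}$ satisfies, for $t\in[t_0,t_1]$,
\[
W(t)\le\max\{W(t_0),e^{4\kappa}\eps\},\qquad\text{and}\qquad
W(t)\le e^{4\kappa}\eps\ \text{ if }t\ge t_0+T/4.
\]
\end{lemma}

\begin{proof}
We use repeatedly that two Lipschitz functions have the same derivative a.e.\ on the set where
they coincide.

\emph{Step 1: $W$ decreases above $e^{4\kappa}\eps$.} On the set $\{W>e^{4\kappa}\eps\}$,
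apply Lemma~\ref{lem5} with $s=\kappa$, using (a) where $W=r$ and (b) where $W=|z|_\kappa$.
This gives $\dot W<0$ a.e.\ on that set. Hence $\max\{W,e^{4\kappa}\eps\}$ is nonincreasing,
which proves the first claim.

Suppose now that $W(t_2)>e^{4\kappa}\eps$ for some $t_2\in[t_0,t_1]$. Then
$W>e^{4\kappa}\eps$ on $[t_0,t_2]$, and we must show that $t_2-t_0<T/4$.

\emph{Step 2: $r$ catches up with the state.} Let $q:=r/W\in[0,1]$ on $[t_0,t_2]$. Where
$q<1$, we have $W=|z|_\kappa$ and $|y|_\kappa\ge W-e^{3\kappa/2}\eps\ge0.9\,W$. By
Lemma~\ref{lem5}(b), a.e.\ on that set,
\[
\dot q=\frac{\dot r}W-q\frac{\dot W}W
\ge-2\nu\kappa^2q+\frac{0.9}4\nu\kappa^2+3\nu\kappa^2q\ge\frac{\nu\kappa^2}5.
\]
Set $t_3:=t_0+5/(\nu\kappa^2)$, so that $t_3<t_0+T/4$. If $t_2\le t_3$, we are done.
Otherwise $q=1$ on $[t_3,t_2]$, that is,
\[
|z|_\kappa\le r\quad\text{and}\quad r>e^{4\kappa}\eps\qquad\text{on }[t_3,t_2].
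\]

\emph{Step 3: descent to the size of the error.} On $[t_3,t_2]$, we have
$\ell:=\ln r>\ell_*:=\ln\eps+4\kappa$. Define
\[
m(\ell):=\min\Big\{\kappa+|\ell|,\frac{\ell-\ln\eps}4\Big\}\ge\kappa,\qquad
\vartheta:=\Theta_{m(\ell)}(z/r).
\]
The function $m$ is $1$-Lipschitz, and $\vartheta$ is Lipschitz in $t$ by \eqref{lip}. By
construction,
\[
|z|_\vartheta\le r,\qquad\vartheta\le\kappa+|\ln r|,\qquad r\ge e^{4\vartheta}\eps.
\]
Hence Lemma~\ref{lem5}(a) with $s=\vartheta$ gives
\begin{equation}\label{ell}
\dot\ell\le-\tfrac\nu2\vartheta^2\quad\text{a.e.\ on }[t_3,t_2].
\end{equation}
Consider the function
\[
\Psi:=\frac1\vartheta+2\int_{\ell_*}^{\ell}\frac{\mathrm dx}{m(x)^2}.
\]
Since
\[
\int_{\ell_*}^\infty\frac{\mathrm dx}{m(x)^2}
\le\int_\R\frac{\mathrm dx}{(\kappa+|x|)^2}+\int_{4\kappa}^\infty\frac{16}{x^2}\dd x=\frac6\kappa,
\]
we have $0<\Psi\le13/\kappa$, whatever the value of $\eps$. We claim that
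$\dot\Psi\le-\nu/2$ a.e.

On the relatively open set $\{\vartheta<m(\ell)\}$, we have $|z|_\vartheta=r$. Differentiating
the logarithm of this identity and using Lemma~\ref{lem5}(b), we get, a.e.,
\[
\big(\partial_s\ln|z|_s\big)\big|_{s=\vartheta}\,\dot\vartheta
=\frac{g(y,r)-\mathcal R(\vartheta,z,\mathcal U(y,r))}{r}\ge\nu\vartheta^2.
\]
By \eqref{norms}, $\dot\vartheta\ge\frac23\nu\vartheta^2$. As $\dot\ell\le0$, it follows that
$\dot\Psi\le-\frac23\nu$.

On the set $\{\vartheta=m(\ell)\}$, we have a.e.\
$\dot\vartheta=\frac{\mathrm d}{\mathrm dt}m(\ell)\ge-|\dot\ell|=\dot\ell$. Hence, by
\eqref{ell},
\[
\dot\Psi=\frac{-\dot\vartheta+2\dot\ell}{\vartheta^2}\le\frac{\dot\ell}{\vartheta^2}\le-\frac\nu2.
\]
This proves the claim, and so $t_2-t_3\le26/(\nu\kappa)$. By \eqref{kappa}, we conclude that
$t_2-t_0<27/(\nu\kappa)\le T/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We first prove \eqref{main} for any solution defined on $[0,t]$. Let $t_0:=(t-T)_+$. On
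$[t_0,t]$, split $u=v+w$, where $w$ solves \eqref{plant} with $U\equiv0$ and $w[t_0]=0$. Then
$v$ solves \eqref{plant} with the input $U$, no disturbances, and $v[t_0]=u[t_0]$. By
\eqref{open}, $\|w\|+\|\eta\|\le\eps$ on $[t_0,t]$ for every $\eps>C_p\mathcal D(t_0,t)$. Fix
such an $\eps$.

Set $z:=L^{-1}v\in C([t_0,t];D(L))$. By \eqref{mild}, $z$ is a mild solution of
$\dot z=Az+BU$. Since $Az$ is continuous and $U$ is bounded, $z$ is Lipschitz in $H$ and
satisfies this equation a.e. Moreover, $\|y-z\|=\|L^{-1}(w+\eta)\|\le\eps$. Thus
Lemma~\ref{lem6} applies. By \eqref{Ubound} and \eqref{norms}, we also have
\begin{equation}\label{UW}
|U|\le W+e^{3\kappa/2}\eps,\qquad r\le W,\qquad\|z\|\le W\qquad\text{on }[t_0,t].
\end{equation}

If $t\le T/2$, then $t_0=0$ and $W\le e^{4\kappa}(r_0+\|u_0\|+\eps)$ on $[0,t]$. Applying
\eqref{open} to $v$ and using \eqref{UW}, we obtain
\[
\|u[t]\|+|U(t)|+r(t)\le Ce^{4\kappa}\big(\|u_0\|+r_0+\eps\big),
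\]
and in this case $1\le2(1-t/T)$.

If $t>T/2$, then $t':=t-T/4\ge t_0+T/4$, so that $W\le e^{4\kappa}\eps$ on $[t',t]$. In
addition,
\[
\|e^{TA/4}v[t']\|=\|Le^{TA/4}z(t')\|\le CT^{-1}W(t').
\]
Applying \eqref{open} to $v$ on $[t',t]$ and using \eqref{UW}, we obtain
\[
\|u[t]\|+|U(t)|+r(t)\le CT^{-1}e^{4\kappa}\eps.
\]
Now let $\eps$ decrease to $C_p\mathcal D(t_0,t)$. Since $T^{-1}e^{4\kappa}\le e^{C/T}$ by
\eqref{kappa}, estimate \eqref{main} follows.

It remains to prove (i). The regularity of $\mathcal U$ and $g$ is given by Lemma~\ref{lem4}.
Let $\bar u$ be the function \eqref{mild} with $U\equiv0$, and consider the closed unit ball
centered at $(\bar u,r_0)$ in $C([0,\tau];H\times\R)$. To a pair $(u,r)$ in this ball,
associate the right-hand side of \eqref{mild} with $U=\mathcal U(y,r_+)$, together with
$r_0+\int_0^tg(y,r_+)$. By Lemmas~\ref{lem1} and~\ref{lem4}, this map sends the ball into
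itself for small $\tau$, and it is continuous by dominated convergence.

The map is also compact. Indeed, the kernel $Le^{tA}B$ is integrable, and it is continuous for
$t>0$ with values in the compact operators. It is therefore an $L^1$-limit of finite sums of
fixed rank-one operators with smooth scalar coefficients. For such kernels, and for the second
component of the map, the Arzel\`a--Ascoli theorem applies.

Schauder's theorem now gives a local solution, and $r\ge0$ because $g(y,0)\ge0$. If a solution
is defined on a bounded interval $[0,t^*)$, then $U$ and $\dot r$ are bounded there by
\eqref{main}. Hence $(u,r)$ has a limit at $t^*$ and can be continued. Thus all maximal
solutions are global.

Finally, let two solutions agree up to a time $t'$. If $r(t')>0$, or if $\eta\equiv0$ and
$u[t']\ne0$, then $\mathcal U$ and $g$ are Lipschitz on a set containing both trajectories
$(y,r)$ for a short time after $t'$. Since the kernel is integrable, the usual contraction
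estimate shows that the solutions agree beyond $t'$. If there are no perturbations and
$(u[t'],r(t'))=(0,0)$, then both vanish afterwards, by \eqref{main} and time invariance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The proofs of Lemmas~\ref{lem3}--\ref{lem6} and Theorem~\ref{thm1} remain valid for inputs in
a Hilbert space. They use only that $L\ge I$ is self-adjoint with compact inverse, that
$\|B\|\le1$, that the boundary kernels belong to $L^{p'}(0,1)$, and Lemma~\ref{lem2}. We check
the last two facts.

The harmonic extension $\mathsf D_0$ is bounded from $L^2(\partial\Omega)$ to
$H^{1/2}(\Omega)$, and this space embeds into $D(L^\alpha)$ for $0<\alpha<1/4$; see, e.g.,
\cite[Chapter~3]{LT}. Since $\mathsf D=\mathsf D_0-L^{-1}(\sigma-c)\mathsf D_0$, we get
$\|Le^{tA}\mathsf D\|\le C_\alpha t^{\alpha-1}$ on $(0,1]$. This bound belongs to
$L^{p'}(0,1)$ if we choose $\alpha\in(1/p,1/4)$.

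For Lemma~\ref{lem2}, we use the following result \cite{FI,FZ}. Consider the Dirichlet heat
equation with a bounded potential on a smooth bounded connected open set $\widetilde\Omega$,
and let $\mathcal O\subset\widetilde\Omega$ be open and nonempty. Then every initial datum
$u_0\in L^2(\widetilde\Omega)$ can be steered to zero in any time $\tau\le1$ by a source term
supported in $\mathcal O$ whose space-time $L^2$-norm is at most $e^{C/\tau}\|u_0\|$.

Enlarge $\Omega$ across $\Gamma$ to such a set $\widetilde\Omega$, with
$\partial\Omega\setminus\Gamma\subset\partial\widetilde\Omega$ and
$\mathcal O\subset\widetilde\Omega\setminus\overline\Omega$, and extend $c$ and $u_0$ by zero.
By the energy estimate, the trace of the controlled solution on $\Gamma$ is a null control $U$
for the unperturbed system \eqref{plantn}, with
$\|U\|_{L^2(0,\tau;L^2(\Gamma))}\le e^{C/\tau}\|u_0\|$.

Let $\varphi\in E_\lambda$, $u_0:=L\varphi$, and $\tau:=\lambda^{-1/2}$. Then
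$e^{\tau A}\varphi+\int_0^\tau e^{(\tau-t)A}BU(t)\dd t=0$. Take the inner product with
$e^{-\tau A}\varphi\in E_\lambda$, and note that
$e^{-tA}\varphi=e^{(2\lambda-\sigma)t}e^{-t(2\lambda-L)}\varphi$. This gives
\[
\|\varphi\|^2\le\int_0^\tau|U(t)|\,|B^*e^{-tA}\varphi|\dd t
\le\lambda e^{C\sqrt\lambda}\|\varphi\|\,e^{2\sqrt\lambda}\ip{G_\lambda\varphi}{\varphi}^{1/2},
\]
which is the estimate of Lemma~\ref{lem2}.
\end{proof}

\section{Optimality assessment}\label{sec5}

In this section, we prove Theorem~\ref{thm3}. We keep the notation of the proof of
Lemma~\ref{lem2}. When $f\equiv0$ and $d_1\equiv0$, the coefficients
$u_j(t):=\ip{u[t]}{e_j}$, $j\ge1$, satisfy
\begin{equation}\label{modes}
\dot u_j=(\sigma-\mu_j)u_j+\mu_j\big(b_j^0d_0+b_j^1U\big).
\end{equation}
Part (i) is a counterpart of the classical lower bound on the cost of fast controls
\cite{Guichal}.

\begin{proof}[Proof of Theorem~\ref{thm3}(i)]
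Let $T\le1$ and $P:=\max_{[0,2T]}\|u[t]\|$. For a bounded function $h$, define the entire
function $\widetilde h(\mu):=\int_0^{2T}e^{(\mu-\sigma)t}h(t)\dd t$. Since $u[0]=u[2T]=0$,
equation \eqref{modes} gives
\begin{equation}\label{laplace}
(\mu_j-\mu)\widetilde u_j(\mu)=\mu_j\big(b_j^0\widetilde d_0(\mu)+b_j^1\widetilde U(\mu)\big).
\end{equation}
Hence $\widetilde U(\mu_j)=-b_j^0\widetilde d_0(\mu_j)/b_j^1$. We have $b_j^0>0$ and
$\widetilde d_0(\mu_j)\ge Te^{-\sigma}$, and the $b_j^1$ alternate in sign. Thus
$|\widetilde U(\mu_1)|\ge T/C$, and $\widetilde U$ has at least $N-1$ zeros in $(\mu_1,\mu_N)$
for each $N\ge2$.

By Jensen's formula, the maximum of $|\widetilde U|$ on the circle $|\mu-\mu_1|=e\mu_N$ is at
least $e^{N-1}|\widetilde U(\mu_1)|$. On this circle, $\operatorname{Re}\mu\le4\mu_N$, so
\eqref{laplace} with $j=1$ gives $|\widetilde U|\le CT(1+\mu_NP)e^{8T\mu_N}$. By \eqref{weyl},
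\[
1+C_1N^2P\ge C^{-1}e^{N-8C_1TN^2}.
\]
For $N:=\lfloor1/(16C_1T)\rfloor$, the exponent is at least $N/2$. This yields
$P\ge e^{C_*/T}$ for small $T$.

Finally, for these data and $\eta\equiv0$, estimate \eqref{goal} implies that $U$ is bounded,
$u[2T]=0$, and $P\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}(ii)]
Suppose that such a map $F$ exists. In this proof, constants may also depend on $\gamma$.

\emph{Step 1: $F$ has linear growth.} Given $t_*\ge0$ and $h\in H$, take
$\eta:=h\mathbf 1_{[t_*,\infty)}$ and all other data zero. By \eqref{goal} and continuity,
$u[t_*]=0$. Then \eqref{goal} at $t_*$ gives $|F(t_*,h)|\le\gamma\|h\|$.

Now take $u_0\ne0$ and no perturbations. We obtain a solution such that
\begin{equation}\label{sector}
|U(t)|\le\gamma\|u[t]\|\ \text{ for }t\ge0,\qquad u[t]=0\ \text{ for }t\ge T.
\end{equation}
As $e^{TA}$ is injective, $U$ is not zero a.e. Set
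\[
U_\lambda(t):=e^{(\lambda-\sigma)t}U(t),\qquad
u_{j,\lambda}(t):=e^{(\lambda-\sigma)t}u_j(t),\qquad Z(\lambda):=\int_0^TU_\lambda^2\dd t,
\]
and extend these functions by zero to $t<0$. Then $Z(\lambda)\to\infty$ as $\lambda\to\infty$.

\emph{Step 2: concentration in frequency.} Let a hat denote the unitary Fourier transform. By
\eqref{modes},
\[
(\mathrm i\omega+\mu_j-\lambda)\widehat u_{j,\lambda}(\omega)
=\mu_jb_j^1\widehat U_\lambda(\omega)+(2\pi)^{-1/2}u_j(0).
\]
If $\lambda$ is not an eigenvalue, \eqref{sector} and Plancherel's theorem therefore give
\begin{equation}\label{planch}
Z(\lambda)\le2\gamma^2\int_\R\Sigma_\lambda|\widehat U_\lambda|^2\dd\omega
+\gamma^2\sum_j\frac{u_j(0)^2}{|\mu_j-\lambda|},\qquad
\Sigma_\lambda(\omega):=\sum_j\frac{(\mu_jb_j^1)^2}{(\mu_j-\lambda)^2+\omega^2}.
\end{equation}
Since $a\in H^2(0,1)$, the Liouville transformation turns $L$ into a Dirichlet Schr\"odinger
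operator with an $L^2$ potential. The classical asymptotics \cite[Chapter~2]{PT} then give
\[
\sqrt{\mu_j}=\beta j+o(1),\qquad|\mu_jb_j^1|=|(ae_j')(1)|\le Cj,\qquad
\text{where }\beta:=\pi\Big/\!\int_0^1a^{-1/2}\dd x.
\]
Let $\lambda=\beta^2k^2$, where $k$ is large and $\operatorname{dist}(k,\mathbb Z)\ge1/4$, and
put $x_j:=|j-k|\ge1/4$. Then, for all $j$,
\[
|\mu_j-\lambda|\ge C^{-1}x_j(j+k),\qquad j+k\le x_j+2k\le9kx_j.
\]
Consequently,
\[
\Sigma_\lambda(\omega)\le C\sum_j\Big(x_j^2+\frac{\omega^2}{k^2x_j^2}\Big)^{-1}\le C.
\]
If $|\omega|\ge Rk$ with $R\ge1$, the $j$-th term is at most $\min\{x_j^{-2},R^{-1}\}$, so that
$\Sigma_\lambda(\omega)\le CR^{-1/2}$. Fix $R$, independent of $k$, such that
$2\gamma^2\Sigma_\lambda\le1/4$ for $|\omega|\ge Rk$. The term involving $u_j(0)$ in
\eqref{planch} is bounded, and hence is at most $Z(\lambda)/4$ for large $k$. We deduce that
\begin{equation}\label{conc}
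Z(\lambda)\le C\int_{|\omega|\le Rk}|\widehat U_\lambda|^2\dd\omega.
\end{equation}

\emph{Step 3: spreading in time.} For every real $\lambda$, let $\bar t(\lambda)\in[0,T]$ and
$\varsigma(\lambda)>0$ be the mean and the standard deviation of the probability density
$U_\lambda^2/Z(\lambda)$. Differentiation gives $\bar t\,'(\lambda)=2\varsigma(\lambda)^2$, so
that
\begin{equation}\label{finite}
\int_0^\infty\varsigma(\lambda)^2\dd\lambda\le T/2.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
|\widehat U_\lambda(\omega)|^2\le\frac1{2\pi}
\int_\R\frac{\mathrm dt}{\varsigma^2+(t-\bar t)^2}
\int_\R\big(\varsigma^2+(t-\bar t)^2\big)U_\lambda^2\dd t=\varsigma(\lambda)Z(\lambda).
\]
With \eqref{conc}, this gives $\varsigma(\beta^2k^2)\ge1/(Ck)$ for all large $k$ with
$\operatorname{dist}(k,\mathbb Z)\ge1/4$. Since $\mathrm d\lambda=2\beta^2k\dd k$ and
$\int\mathrm dk/k$ diverges over this set, we have a contradiction with \eqref{finite}.
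\end{proof}

\section{Conclusion}\label{sec6}

A continuous time-invariant boundary controller with one scalar state was shown to ensure
fixed-time ISS with linear gains for linear parabolic equations with in-domain disturbances,
Dirichlet boundary disturbances, and measurement noise. In one dimension, its gain has the best
possible exponential order as $T\to0$, and its order is minimal when $a\in H^2(0,1)$.

Some questions are not settled here. The constants $C$ and $C_*$ in the upper and lower bounds
on the gain are not shown to match, and uniqueness of perturbed solutions is not established
beyond a time at which $r=0$. Moreover, Theorem~\ref{thm3}(ii) uses the bound on the control in
\eqref{goal}. It does not exclude a memoryless feedback with linear gains for the state alone.

\end{document}
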